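# Risk-Averse Total-Reward Q-Learning Without Boundedness Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning for the total-reward entropic risk measure (ERM) is known to converge if its temporal-difference residuals stay in an interval fixed in advance. We show that this hypothesis can fail with probability one, and that a parameter-free clip of the update makes it unnecessary. The clipped iterates converge almost surely to the optimal value function in every transient MDP and at every risk level, even when some optimal values are $-\infty$. For finite values we prove finite-sample bounds under adaptive sampling. We also give a variance-reduced variant that has the smallest possible asymptotic covariance whenever the optimal policy is unique. For the entropic value-at-risk (EVaR), we give a model-free algorithm whose policy is eventually exactly optimal, and we show that no learner has a uniform finite-sample guarantee.

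## 1 Introduction

Risk-averse reinforcement learning seeks policies that avoid poor outcomes, possibly at some cost in expected return. For tasks that end in a terminal state, the natural return is the undiscounted total reward. ERM and EVaR suit this criterion because they admit stationary optimal policies, which can be computed when the model is known [2, 3, 4].

Su, Hau, Doko, Panaganti and Petrik [1] introduced Q-learning algorithms for both objectives. Their main theorem is the strongest model-free guarantee that we know for this setting. It gives almost sure convergence provided that all temporal-difference (TD) residuals lie in a given interval $[z_{\min},z_{\max}]$. It gives no rate and does not cover infinite values. Their EVaR algorithm is approximately optimal and needs a sufficiently small risk level $\beta_0$ as input. They list the choices of the interval and of $\beta_0$ as the two main limitations of their analysis.

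Results for neighboring problems do not fill these gaps. The stability of undiscounted Q-learning is understood in the risk-neutral case [7, 8]. Shen et al. [5] apply a utility to the TD residual, but assume discounting and bounded slopes. Borkar [6] treats the average-cost criterion. Recent convergence results and $\widetilde O(n^{-1/2})$ rates for exponential utility [9, 10] use the contraction and the a priori bounds that discounting provides. Sharp sample bounds for ERM are known for model-based methods in discounted or finite-horizon problems [11, 12].

The total-reward problem has three difficulties. The exponential update can overshoot, and one overshoot can cause a larger one. The Bellman operator need not have a finite fixed point. Finally, no discount factor sets the speed of convergence.

Our main contribution is an unconditional convergence theorem for a clipped version of the update (Theorem 4.2), from which the theorem of [1] follows (Corollary 4.3). The same method gives sample complexity bounds (Theorems 4.4 and 4.5), asymptotic efficiency (Theorem 4.7), and exact EVaR optimality without $\beta_0$ (Theorem 4.8).

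Section 2 fixes the setting, Section 3 describes the algorithms, and Section 4 states their guarantees. Section 5 gives two examples that delimit what can be proved.

## 2 Preliminaries on Risk-Averse Total-Reward MDPs

**Notation.** Tildes mark random variables and are dropped in proofs. The norm $\|\cdot\|$ is the maximum norm, $[a]_+=\max\{a,0\}$, and $\widetilde O$ hides logarithmic factors. Inequalities and limits of functions are componentwise.

**Risk measures.** For $\beta>0$ and $\alpha\in(0,1)$, let
$$\operatorname{ERM}_\beta[\tilde y]=-\beta^{-1}\log \mathbb E\, e^{-\beta\tilde y},\qquad \operatorname{EVaR}_\alpha[\tilde y]=\sup_{\beta>0}\big\{\operatorname{ERM}_\beta[\tilde y]+\beta^{-1}\log\alpha\big\}.$$
We set $\operatorname{ERM}_0=\mathbb E$ and $\operatorname{ERM}_\infty=\operatorname{ess\,inf}$.

**Markov decision processes.** The state set $\mathcal S$ and action set $\mathcal A$ are finite, and $\partial\in\mathcal S$ is the sink. A pair $x\in\mathcal X:=(\mathcal S\setminus\{\partial\})\times\mathcal A$ leads to $s'$ with probability $p(x,s')$ and reward $r(x,s')$. We call $s'$ a *successor* of $x$ if $p(x,s')>0$. Maxima over $s'$ range over successors, and $\mathbb E^x$ averages over $s'\sim p(x,\cdot)$. The initial distribution is $\mu$.

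As in [1], the MDP is *transient*: under every policy in the set $\Pi$ of stationary deterministic policies, the time $\tilde\tau$ to reach $\partial$ is almost surely finite from every state. Let $\tilde R$ be the total reward, and define
$$q^\pi_\beta(x)=\operatorname{ERM}^{\pi,x}_\beta[\tilde R],\qquad q^\star_\beta=\max_{\pi\in\Pi}q^\pi_\beta\in[-\infty,\infty)^{\mathcal X}.$$
The superscript means that the process starts with the pair $x$ and then follows $\pi$. The next lemma shows that these objectives agree with those of [1].

**Lemma 2.1.** *For $\pi\in\Pi$ and $0<\beta<\infty$, the ERM and EVaR of the first $t$ rewards converge to those of $\tilde R$. The map $\beta\mapsto q^\pi_\beta(x)$ is nonincreasing and continuous from $[0,\infty]$ to $[-\infty,\infty)$, and it is finite near $0$.*

For $f$ on $\mathcal X$, put $Vf(s)=\max_a f(s,a)$ and $V^\pi f(s)=f(s,\pi(s))$, both equal to $0$ at $\partial$. A policy is *greedy* for $f$ if $V^\pi f=Vf$. For $v$ on $\mathcal S$, put
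$$Bv(x)=\operatorname{ERM}^x_\beta[r(x,\tilde s')+v(\tilde s')],\qquad z_f(x,s')=r(x,s')+Vf(s')-f(x).$$
Thus $BV$ is the Bellman operator and $z_f$ is the TD residual. We omit $\beta$ when it is fixed.

**ERM Q-learning.** Let $u(z)=(1-e^{-\beta z})/\beta$. Given a sample $(\tilde x_i,\tilde s_i')$ with residual $\tilde z_i=z_{\tilde q_i}(\tilde x_i,\tilde s'_i)$, the update of [1] is
$$\tilde q_{i+1}(\tilde x_i)=\tilde q_i(\tilde x_i)+\tilde\eta_i\,u(\tilde z_i).\tag{1}$$
Our step size is theirs multiplied by $\beta$. Their algorithm returns $-\infty$ if $\tilde z_i\notin[z_{\min},z_{\max}]$. Their Theorem 4.2 states that, under Assumption 4.1 below, if this almost surely never happens, then $\tilde q_i$ converges almost surely to a fixed point of $BV$.

## 3 Clipped Q-learning Algorithms: ERM and EVaR

This section describes three algorithms built on one update. Appendix A contains the proofs for Sections 2 and 3.

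### 3.1 ERM Q-learning Algorithm

The right side of (1) is not monotone in $\tilde q_i(\tilde x_i)$ when $\tilde\eta_ie^{-\beta\tilde z_i}>1$. We clip the update at exactly that threshold:
$$\psi_\eta(z):=\beta^{-1}\big(\eta-\min\{\eta e^{-\beta z},1\}\big).\tag{2}$$
The function $\psi_\eta$ is nondecreasing and 1-Lipschitz, and it equals $\eta u(z)$ whenever $\eta e^{-\beta z}\le1$. For $\beta=0$ we take $u(z)=z$ and $\psi_\eta(z)=\eta z$, which is standard Q-learning.

> **Algorithm 1 (clipped ERM Q-learning).** Start from any $\tilde q_0\in\mathbb R^{\mathcal X}$. At step $i$, add $\psi_{\tilde\eta_i}(\tilde z_i)$ to entry $\tilde x_i$ and leave the other entries unchanged.

Clipping is a familiar device. This particular threshold is useful because it bounds the excess of an entry over any level by a Lindley recursion [25] whose increments do not involve the iterates.

**Lemma 3.1.** *Let $a_{j+1}=a_j+\psi_j(y_j-a_j)+g_j$, where each $\psi_j$ is nondecreasing and 1-Lipschitz. Fix $\varsigma\in\{-1,1\}$, $\ell\in\mathbb R$, and numbers $\bar y_j$ with $\varsigma(y_j-\bar y_j)\le0$ for $j<n$. Put $E_j=[\varsigma(a_j-\ell)]_+$ and $W_j=\varsigma(\psi_j(\bar y_j-\ell)+g_j)$. Then*
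$$E_n\le\max\Big\{E_0+\sum_{j<n}W_j,\ \max_{1\le k\le n}\sum_{k\le j<n}W_j\Big\}.$$

### 3.2 Variance-Reduced ERM Q-learning Algorithm

Suppose that any pair can be sampled on demand. A *sweep* draws one fresh successor for each pair in turn. We combine (2) with the recentering technique of risk-neutral Q-learning [13, 14].

> **Algorithm 2.** The inputs are $q_0$, a step size $\eta$, and integers $J$ and $n\ge m$.
> 1. Run Algorithm 1 with step size $\eta$ for $m$ sweeps.
> 2. For epochs $j=1,\dots,J$:
>    - Set $\bar q\leftarrow q$. Let $\bar u(x)$ be the average of $u(z_{\bar q}(x,\tilde s'))$ over $m$ sweeps, or over $n$ sweeps if $j=J$.
>    - For $m$ further sweeps, update $q(x)\leftarrow q(x)+\psi_\eta(z_q(x,\tilde s'))+\eta\big(\bar u(x)-u(z_{\bar q}(x,\tilde s'))\big)$.
> 3. Return $\tilde q=q$.

The algorithm stores $O(|\mathcal X|)$ numbers and uses $n+2Jm$ samples per pair.

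### 3.3 EVaR Q-learning Algorithm

Earlier work reduces EVaR to ERM on a fixed grid of risk levels [1, 2, 20]. We let the grid grow and force the estimates to be monotone in $\beta$, so that a newly added table cannot corrupt the result. Fix distinct numbers $\beta_1,\beta_2,\dots$ that are dense in $(0,\infty)$, and positive integers $K_i\uparrow\infty$. The growth of $K_i$ may be arbitrarily slow.

> **Algorithm 3 (EVaR Q-learning).** At step $i$:
> 1. For each $\beta\in\{0,\beta_1,\dots,\beta_{K_i}\}$, update a table $q_\beta$ by Algorithm 1. New tables start at $0$.
> 2. Update a table $q_\infty$, initially $+\infty$, by Heger's rule [21]: $q_\infty(\tilde x_i)\leftarrow\min\{q_\infty(\tilde x_i),\,r(\tilde x_i,\tilde s_i')+Vq_\infty(\tilde s_i')\}$.
> 3. Set $\hat q_0=q_0$ and $\hat q_\infty=\min\{q_\infty,q_0\}$. For $k=1,\dots,K_i$, set $\hat q_{\beta_k}=\operatorname{median}\{\hat q_{\beta^-},q_{\beta_k},\hat q_{\beta^+}\}$, where $\beta^-<\beta_k<\beta^+$ are the neighbors of $\beta_k$ in $\{0,\infty,\beta_1,\dots,\beta_{k-1}\}$.
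> 4. Choose $\beta\in\{\beta_1,\dots,\beta_{K_i}\}$ to maximize $F_i(\beta)=\operatorname{ERM}^\mu_\beta[V\hat q_\beta(\tilde s_0)]+\beta^{-1}\log\alpha$. Output a policy $\tilde\pi_i$ that is greedy for $\hat q_\beta$.

## 4 Convergence Analysis

The proofs for this section are in Appendix B. We use the sampling and step-size conditions of [1].

**Assumption 4.1.**
(a) Given the past, $\tilde x_i$ and $\tilde\eta_i\ge0$, the state $\tilde s'_i$ has law $p(\tilde x_i,\cdot)$.
(b) Almost surely, $\sum_{i:\tilde x_i=x}\tilde\eta_i=\infty$ and $\sum_{i:\tilde x_i=x}\tilde\eta_i^2<\infty$ for every $x$.

### 4.1 Almost Sure Convergence

**Theorem 4.2.** *Under Assumption 4.1, the following holds on a single event of probability one. For every $\beta\in[0,\infty)$, every starting time and every real initial table, Algorithm 1 satisfies*
$$\lim_{i\to\infty}\tilde q_i(x)=q^\star_\beta(x)\in[-\infty,\infty)\qquad\text{for all }x\in\mathcal X.$$
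*For all large $i$, every policy $\pi$ that is greedy for $\tilde q_i$ satisfies $q^\pi_\beta=q^\star_\beta$.*

An entry therefore diverges exactly when its true value is $-\infty$, and such entries do not disturb the others. The proof compares the iterates with strict sub- and supersolutions of the Bellman equation, in the spirit of [7]. Boundedness comes from Lemma 3.1. Shifting a comparison function by a constant leaves the increments $W_j$ unchanged, so the shift can be chosen after the noise has become small.

The theorem also describes the unclipped update.

**Corollary 4.3.** *On the same event, every run of (1) with $\inf_i\tilde z_i>-\infty$ converges to $q^\star$. If also $\sup_i\tilde z_i<\infty$, then $q^\star$ is finite and $q^\star=BVq^\star$.*

This contains Theorem 4.2 of [1]. For convergence, a one-sided bound suffices, and it may be random and unknown. Proposition 5.1 shows that (1) can diverge without such a bound.

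### 4.2 Sample Complexity

In this subsection, $\beta>0$ and $q^\star$ is finite. Write $z^\star=z_{q^\star}$ and $\Lambda=e^{-\beta z^\star}$. The Bellman equation says that $\mathbb E^x\Lambda=1$. The usual exponential tilt $p^\star=p\Lambda$ is therefore a transition kernel, and it is transient because it has the same support as $p$. Writing $\mathbb E_\star$ for expectations under $p^\star$, define
$$\sigma(x)^2=\mathbb E^x[u(z^\star)^2],\qquad b=\max_{x,s'}|u(z^\star)|,\qquad\kappa=\max_{x,s'}\Lambda,$$
$$T=\max_{\pi,x}\mathbb E_\star^{\pi,x}[\tilde\tau],\qquad \nu=\max_{\pi,x}\mathbb E_\star^{\pi,x}\Big[\sum_{t<\tilde\tau}\sigma(\tilde x_t)\Big].$$
The tilted horizon $T$ plays the role of the effective horizon of a discounted MDP.

Fix $\delta\in(0,1/2)$, a positive number $D\ge\|q_0-q^\star\|$, and $\theta=10^{-5}$. For a constant step size $\eta$, a *round* is a time interval in which every pair is updated at least $1/\eta$ times. This is a variant of the covering time of [19].

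**Theorem 4.4.** *Let $0<\varepsilon\le\min\{D,1/\beta\}$, $N\ge1$, $J=1+\lfloor\log_2(D/\varepsilon)\rfloor$ and $\iota=\log(2|\mathcal X|N^2J/\delta)$. Suppose that Assumption 4.1(a) holds and that Algorithm 1 uses a constant step size $\eta>0$ with*
$$\eta\iota\Big(\frac{\nu^2}{\varepsilon^2}+\frac{Tb}{\varepsilon}+\kappa T^2\Big)\le\theta.$$
*Then, with probability at least $1-\delta$, we have $\|\tilde q_i-q^\star\|\le\varepsilon$ at every time $i\le N$ that is preceded by $161\,T(\beta D+J)$ disjoint rounds.*

Variance reduction removes a factor $T$ from the leading term of the resulting sample count.

**Theorem 4.5.** *There is an absolute constant $C_0$ with the following property. Let $\iota=\log(4|\mathcal X|m^2(J+1)/\delta)$. If $\eta\iota\kappa T^2\le1/C_0$ and $\eta m\ge C_0T(1+\beta D)$, then with probability at least $1-\delta$ Algorithm 2 satisfies*
$$\|\tilde q-q^\star\|\le C_0\Big(\nu\sqrt{\frac\iota m}+\frac{Tb\iota}{m}\Big)+2^{-J}(D+b).$$

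With $n=m$ and the largest allowed $\eta$, accuracy $\varepsilon$ thus takes
$$\widetilde O\big(\nu^2/\varepsilon^2+Tb/\varepsilon+\kappa T^3(1+\beta D)\big)$$
samples per pair. If $T$ and $\kappa$ are unknown, the choice $\eta=m^{-1/2}$ and $J=\lceil\log_2m\rceil$ meets both conditions for all large $m$.

**Proposition 4.6.** *Suppose that $|r|\le1$, and let $H=T+\|q^\star\|$. Then $b\le2\kappa H$ and $\nu^2\le C_1\kappa TH^2$ for an absolute constant $C_1$.*

As $\beta\to0$, we have $\kappa\to1$, and $T$ tends to the largest expected termination time $T_0$. For $|r|\le 1$, $q_0=0$ and $\varepsilon\le1$, Algorithm 1 run in sweeps then needs $\widetilde O(T_0^4/\varepsilon^2)$ samples per pair, and Algorithm 2 needs $\widetilde O(T_0^3/\varepsilon^2)$. In risk-neutral discounted MDPs, these are respectively the tight order for Q-learning [17] and the minimax order [18].

For each fixed $\beta$, Algorithm 2 is also asymptotically optimal, including the constant. Risk-neutral discounted analogues appear in [15, 16]. Let $\Pi^\star$ be the set of policies that are greedy for $q^\star$. Let $P^\star_\pi$ be the substochastic matrix on $\mathcal X$ induced by $p^\star$ and $\pi$.

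**Theorem 4.7.** *Run Algorithm 2 with $m=\lceil n^{9/10}\rceil$, $\eta=n^{-1/2}$ and $J=\lceil\log_2n\rceil$, so that it uses $(1+o(1))n$ sweeps. Then*
$$\sqrt n\,(\tilde q-q^\star)\Rightarrow\max_{\pi\in\Pi^\star}(I-P^\star_\pi)^{-1}\tilde Z,\qquad\tilde Z\sim\mathcal N(0,\operatorname{diag}\sigma^2).$$
*If $\Pi^\star=\{\pi\}$, the limit is $\mathcal N(0,\Gamma)$ with $\Gamma=(I-P_\pi^\star)^{-1}\operatorname{diag}(\sigma^2)(I-P_\pi^\star)^{-\top}$. In that case, all estimators $\hat q_n$ based on $n$ sweeps satisfy*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{\|p'-p\|\le c/\sqrt n}\mathbb E_{p'}\,\mathcal L\big(\sqrt n(\hat q_n-q^\star(p'))\big)\ge\mathbb E\,\mathcal L(\mathcal N(0,\Gamma)).$$
*Here $p'$ ranges over kernels with the support of $p$, and $\mathcal L\ge0$ is any loss whose sublevel sets are convex and symmetric about $0$.*

### 4.3 EVaR

**Theorem 4.8.** *Let $\mathrm{OPT}=\max_{\pi\in\Pi}\operatorname{EVaR}^{\pi,\mu}_\alpha[\tilde R]$. Under Assumption 4.1, almost surely, the policy $\tilde\pi_i$ of Algorithm 3 attains $\mathrm{OPT}$ for all large $i$, and $\max_{k\le K_i}F_i(\beta_k)\to\mathrm{OPT}$.*

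In contrast to Corollary 4.5 of [1], this result has no approximation error and needs neither $\beta_0$ nor bounds on the residuals.

## 5 Analytical Examples

The first example shows that the unclipped update can fail even when the return is deterministic.

**Proposition 5.1.** *There are an MDP with finite $q^\star$ and samples satisfying Assumption 4.1 for which (1), started at $0$, has $\min_x\tilde q_i(x)\to-\infty$ and $\inf_i\tilde z_i=-\infty$ almost surely. In particular, the algorithm of [1] returns $-\infty$ for every choice of $z_{\min}$ and $z_{\max}$.*

*Proof.* Take $\beta=1$, one action, and states $1$ and $2$. Each state moves to the other or to $\partial$ with probability $1/2$. The rewards are $r(1,2)=-2$, $r(1,\partial)=0$ and $r(2,1)=r(2,\partial)=2$. The return is deterministic, and $q^\star=(0,2)$.

In phase $k\ge1$, the active state is $1$ for odd $k$ and $2$ for even $k$. Sample it with step size $1/k$ until it moves to the other state. Phase lengths have mean $2$, so Assumption 4.1 holds.

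Put $a=q^\star-q$ and $a(\partial)=0$. The update is $a(s)\leftarrow a(s)+(e^{a(s')-a(s)}-1)/k$. We claim that, when phase $k$ starts, $a\ge0$ and the idle entry of $a$ exceeds the active one by at least $k+1$. This holds for $k=1$.

A transition to $\partial$ maps the active entry into $[0,a(s)]$. Just before the last transition of the phase, the gap $d$ is therefore at least $k+1$. That transition has residual $-d$ and creates a reversed gap $(e^d-1)/k-d$. This expression increases in $d\ge k+1$. It is at least $k+2$ because $e^{k+1}\ge(2k+1)(k+1)$. The claim follows by induction and implies the proposition. ∎

The second example explains why Theorem 4.8 is asymptotic. A related impossibility result for recursive discounted objectives appears in [22].

**Proposition 5.2.** *Fix $\alpha\in(0,1)$ and let $a=\log(1/\alpha)/(2\log2)$. There is a family of MDPs with two non-sink states, common rewards and expected termination times at most $3$, with the following property. No learner that stops almost surely can, on every member, return a policy with EVaR above $\mathrm{OPT}-a$ with probability at least $2/3$.*

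*Proof.* The process starts in state $1$. A safe action terminates with reward $-a$. A risky action has reward $0$, moves to state $2$ with probability $\lambda$, and otherwise terminates. State $2$ pays $-1$ per step and terminates with probability $1/2$.

For $\lambda=0$, the risky action has EVaR $0$. For $\lambda>0$, its ERM is nonpositive and equals $-\infty$ for $\beta\ge\log2$, so its EVaR is at most $-2a$.

A learner that succeeds at $\lambda=0$ must, for some $N$, stop within $N$ samples and choose the risky action with probability at least $0.6$. For small $\lambda>0$, it does the same with probability at least $0.6(1-\lambda)^N>1/3$. ∎

## 6 Conclusion and Limitations

Restoring monotonicity to the ERM update gives convergence under the usual assumptions of Q-learning alone. It also gives finite-sample bounds, an efficient model-free estimator, and exactly optimal EVaR policies.

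Our results are tabular, and we report no experiments. The rates require finite $q^\star$ and depend on $T$ and $\kappa$, which can be large. We do not claim that their lower-order terms or constants are optimal. Algorithm 2 needs a simulator. Algorithm 3 stores a number of tables that grows without bound, although as slowly as desired.

## A Proofs of Sections 2 and 3

### A.1 Standard Results

**(S1)** [23, Section 2.2] Transience depends only on the support of the kernel, and it implies that $\tau$ has geometric tails. For a transient kernel and $c\in\mathbb R^{\mathcal X}$, the equation $h(x)=c(x)+\mathbb E^xVh(s')$ has a unique solution, namely $h(x)=\max_\pi\mathbb E^{\pi,x}\sum_{t<\tau}c(x_t)$. The available actions may depend on the state.

**(S2)** (Bernstein) A sum of $k$ i.i.d. centered variables with variance $v$ and absolute value at most $M$ exceeds $\sqrt{2kv\iota}+M\iota$ with probability at most $e^{-\iota}$.

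**(S3)** If $\xi_i$ are uniformly bounded martingale differences and $\eta_i$ are predictable, then $\sum\eta_i\xi_i$ converges almost surely on $\{\sum\eta_i^2<\infty\}$.

**(S4)** [24, Theorem 8.11] Consider an i.i.d. model that is differentiable in quadratic mean, with nonsingular Fisher information $\mathcal I$. For a functional with derivative $\dot\Psi$, the local asymptotic minimax risk under a loss $\mathcal L$ as in Theorem 4.7 is at least $\mathbb E\mathcal L(\mathcal N(0,\dot\Psi\mathcal I^{-1}\dot\Psi^\top))$.

### A.2 A Comparison Lemma

The next lemma adapts the matrix arguments of [2, 3] to value functions with infinite entries.

**Lemma A.1.** *Let $0\le\beta<\infty$, $\pi\in\Pi$ and $\mathcal X_\pi=\{x:q^\pi(x)>-\infty\}$. If $x\in\mathcal X_\pi$ has a successor $s'\ne\partial$, then $(s',\pi(s'))\in\mathcal X_\pi$. Moreover:*

- *(a) If $f\in[-\infty,\infty)^{\mathcal X}$ and $f\le BV^\pi f$, then $f\le q^\pi$.*
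- *(b) If $f$ is real and $f\ge BV^\pi f$ on $\mathcal X_\pi$, then $f\ge q^\pi$ on $\mathcal X_\pi$.*
- *(c) Some real $f$ satisfies $f<BV^\pi f$ on $\mathcal X_\pi$, and some real $f$ satisfies $f>BVf$ on $\mathcal X$.*
- *(d) We have $q^\star=BVq^\star$. If $\pi$ is greedy for $q^\star$, then $q^\pi=q^\star$. Any real fixed point of $BV$ equals $q^\star$.*

*Proof.* Let $\beta>0$. Define $w_\partial(x)=p(x,\partial)e^{-\beta r(x,\partial)}$. Let $M$ be the matrix on $\mathcal X$ with entries $M(x,(s',\pi(s')))=p(x,s')e^{-\beta r(x,s')}$ and zeros elsewhere. Splitting the expectation according to $\tau$ gives
$$w:=e^{-\beta q^\pi}=\sum_{k\ge0}M^kw_\partial=w_\partial+Mw.$$
This proves the first assertion and the identity $q^\pi=BV^\pi q^\pi$. On $\mathcal X_\pi$, the vector $M^kw$ is the tail of a convergent series. Since $w>0$, it follows that $M^k\to0$ on $\mathcal X_\pi$.

Put $y=e^{-\beta f}$. In (a), iterating $y\ge w_\partial+My$ gives $y\ge w$. In (b), we get $y\le\sum_{k<n}M^kw_\partial+M^ny\to w$. For the first part of (c), take $y=(I-M)^{-1}(w_\partial+\mathbf 1)$ on $\mathcal X_\pi$.

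For $\beta=0$, parts (a) and (b) follow by iterating the affine map $BV^\pi$, whose linear part has powers tending to $0$. The value of $\pi$ for the rewards $r-1$ gives the first part of (c).

For the second part of (c) and any $\beta$, use (S1) to solve $f(x)=\mathbb E^x[r+1+Vf]$. Jensen's inequality gives $BVf\le f-1$.

For (d), every policy satisfies $q^\pi=BV^\pi q^\pi\le BVq^\star$, so $q^\star\le BVq^\star$. For greedy $\pi$, part (a) gives $q^\star=q^\pi$, and hence $q^\star=BVq^\star$. A real fixed point of $BV$ is at most $q^\star$ by (a) and at least $q^\star$ by (b). ∎

### A.3 Proof of Lemma 2.1

Let $R_t$ be the sum of the first $t$ rewards. Then $\mathbb E^{\pi,x}e^{-\beta R_t}=(\sum_{k<t}M^kw_\partial+M^t\mathbf 1)(x)$. This tends to $w(x)$ both on and off $\mathcal X_\pi$, which proves the claim for ERM.

ERM is nonincreasing in $\beta$ by Jensen's inequality. Let $L=\log(1/\alpha)$ and $\epsilon>0$. Splitting the range of $L/\beta$ into intervals of length $\epsilon$ gives, for every $K$,
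$$\operatorname{EVaR}_\alpha[R_t]\le\max\Big\{\epsilon+\max_{1\le k\le K}\big(\operatorname{ERM}_{L/(k\epsilon)}[R_t]-k\epsilon\big),\ \mathbb ER_t-K\epsilon\Big\}.$$
Let $t\to\infty$, then $K\to\infty$, then $\epsilon\to0$. We obtain $\limsup_t\operatorname{EVaR}_\alpha[R_t]\le\operatorname{EVaR}_\alpha[R]$. The matching lower bound follows from convergence at each $\beta$.

By (S1), $|R|$ has an exponential moment, which gives finiteness near $0$ and continuity at $0$. Continuity at $\infty$ is the convergence of the $L^\beta$ norm of $e^{-R}$ to its $L^\infty$ norm.

Let $0<\beta<\infty$. If $x\notin\mathcal X_\pi$, Fatou's lemma gives continuity at $\beta$. If $x\in\mathcal X_\pi$, then $\mathbb E[e^{-\beta R};\tau>k]=M^kw(x)$ decays geometrically. Hence $\mathbb Ee^{-\beta R+\epsilon|R|}<\infty$ for small $\epsilon$, and dominated convergence applies. ∎

### A.4 Proof of Lemma 3.1

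Let $\varsigma=1$ and $a'=\max\{a_j,\ell\}$. The map $(a,y)\mapsto a+\psi_j(y-a)$ is nondecreasing in both arguments. Therefore
$$a_{j+1}\le a'+\psi_j(\bar y_j-a')+g_j\le a'+\psi_j(\bar y_j-\ell)+g_j.$$
Thus $E_{j+1}\le[E_j+W_j]_+$, and induction proves the bound. For $\varsigma=-1$, negate $a_j,y_j,\bar y_j,g_j,\ell$ and replace $\psi_j(z)$ by $-\psi_j(-z)$. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 4.2

Let $\Omega_0$ be the event on which Assumption 4.1(b) holds, only successors are observed, and
$$\sum_{i:x_i=x}\eta_i\big(\mathbf 1\{s_i'=s'\}-p(x,s')\big)\quad\text{converges for all }x,s'.\tag{3}$$
By (S3), $\Omega_0$ has probability one. On $\Omega_0$, we have $\eta_i\to0$, and every possible transition occurs infinitely often. Fix a sample path in $\Omega_0$, a risk level and a run of the algorithm. The rest of the argument is deterministic.

**Step 1: one entry.** Fix $x$, a real function $v$ on its successors, $\epsilon>0$ and a sign $\varsigma$. Put $\ell(x)=Bv(x)+\varsigma\epsilon$ and $\lambda=-\varsigma u(-\varsigma\epsilon)>0$. We claim that there is a time $i_0$ such that the following holds for all $n\ge m\ge i_0$ and **all** $C\in\mathbb R$. If $\varsigma(Vq_j-v-C)\le0$ on the successors of $x$ for $m\le j<n$, then $E_j=[\varsigma(q_j(x)-\ell(x)-C)]_+$ satisfies
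$$E_n\le\epsilon+\Big[E_m-\lambda\sum_{m\le j<n,\ x_j=x}\eta_j\Big]_+.\tag{4}$$

To see this, apply Lemma 3.1 to the visits of $x$, with level $\ell(x)+C$ and $\bar y_j=r(x,s_j')+v(s_j')+C$. The increments
$$W_j=\varsigma\,\psi_{\eta_j}\big(r(x,s_j')+v(s_j')-\ell(x)\big)$$
do not depend on $C$. The argument of $\psi_{\eta_j}$ takes finitely many values. For large $j$, we therefore have $\eta_j\le1$ and may replace $\psi_{\eta_j}$ by $\eta_ju$ in $W_j$.

Since $\mathbb E^xu(r+v-\ell(x))=u(-\varsigma\epsilon)$, property (3) shows that $\sum_{j:x_j=x}(W_j+\lambda\eta_j)$ converges. Choose $i_0$ so that every later block of this series sums to at most $\epsilon$. Lemma 3.1 then gives (4).

**Step 2: upper bound.** By Lemma A.1(c), choose a real $f$ and $\epsilon>0$ with $BVf+2\epsilon\le f$. Apply Step 1 to every $x$, with $v=Vf$ and $\varsigma=1$. Take $m$ beyond all the resulting times $i_0$, and then take $C\ge0$ with $q_m\le\ell+C$.

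Suppose that $q_j\le f+C$ for $m\le j<n$. Then $Vq_j\le v+C$ at every state, including $\partial$. By (4), $q_n\le\ell+C+\epsilon\le f+C$. By induction, $\overline q:=\limsup_iq_i<\infty$.

Now take any real $v>V\overline q$ and any $\epsilon>0$. Eventually $Vq_j\le v$, so (4) with $C=0$ gives $\overline q\le Bv+2\epsilon$. Letting $\epsilon\downarrow0$ and $v\downarrow V\overline q$ gives $\overline q\le BV\overline q$. Lemma A.1(a), applied to a policy that is greedy for $\overline q$, yields $\overline q\le q^\star$.

**Step 3: lower bound.** Fix $\pi$. Choose $f$ and $\epsilon>0$ with $f+2\epsilon\le BV^\pi f$ on $\mathcal X_\pi$. Apply Step 1 on $\mathcal X_\pi$, with $v=V^\pi f$ and $\varsigma=-1$. Take $m$ large, and then take $C\le0$ with $q_m\ge\ell+C$ on $\mathcal X_\pi$.

We have $Vq_j\ge V^\pi q_j$, and $\pi$ cannot leave $\mathcal X_\pi$ except by terminating. The induction of Step 2 therefore gives $q_n\ge f+C$ on $\mathcal X_\pi$ for all $n\ge m$. Hence $\underline q:=\liminf_iq_i$ is real on $\mathcal X_\pi$.

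For any $\epsilon>0$, apply (4) with $v=V^\pi\underline q-\epsilon$, $\varsigma=-1$ and $C=0$. This gives $\underline q\ge BV^\pi\underline q-3\epsilon$ on $\mathcal X_\pi$. Let $\epsilon\downarrow0$. By Lemma A.1(b), $\underline q\ge q^\pi$ on $\mathcal X_\pi$, and the inequality is trivial elsewhere. Maximizing over $\pi$ gives $\underline q\ge q^\star$.

**Step 4: policies.** We have shown that $q_i\to q^\star$. An action with $q^\star(s,a)<Vq^\star(s)$ is therefore eventually not greedy for $q_i$. Lemma A.1(d) completes the proof. ∎

### B.2 Proof of Corollary 4.3

If $\inf_iz_i>-\infty$, then $\eta_ie^{-\beta z_i}\le1$ for all large $i$. From that time on, the run is a run of Algorithm 1, so it converges to $q^\star$.

Suppose that $\mathcal Z=\{s\neq\partial:\min_aq^\star(s,a)=-\infty\}$ is nonempty. Let $\pi$ choose an action of value $-\infty$ in each state of $\mathcal Z$. By transience, some pair $(s,\pi(s))$ with $s\in\mathcal Z$ has a successor outside $\mathcal Z$. This transition is observed infinitely often, and its residual tends to $+\infty$. Hence $\sup_iz_i<\infty$ implies that $q^\star$ is finite. The fixed-point equation is Lemma A.1(d). ∎

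### B.3 A Finite-Time Comparison Lemma

We will use the identity
$$u(z+\Delta)=u(z)+e^{-\beta z}u(\Delta).\tag{5}$$
Since $\beta u(z^\star)=1-\Lambda$ and $\mathbb E^x\Lambda=1$, we also have
$$\mathbb E^xu(z^\star)=0,\qquad\mathbb E^x\Lambda^2\le\kappa,\qquad\sigma\le\min\{b,\sqrt\kappa/\beta\},\qquad b\le\kappa/\beta.\tag{6}$$
Note that $T\ge1$ and $\kappa\ge1$. Put $\omega(x)=1/T+\sigma(x)/\nu$, where $0/0=0$.

**Lemma B.1.** *Let $0<\rho\le1/\beta$ and $\iota\ge1$. Fix a table $q^\circ$ and a function $G(x,s')$, and put $Y=u(z_{q^\circ})+G$. Suppose that $\beta T\|q^\circ-q^\star\|\le\theta$, that $\eta\iota\kappa T^2\le\theta$, and that for every $x$,*
$$|\mathbb E^xY|\le\theta\rho\omega(x),\qquad\eta\iota\operatorname{Var}^xY\le\theta\rho^2\omega(x)^2,\qquad\eta\iota\max_{s'}|Y-\mathbb E^xY|\le\theta\rho\omega(x).\tag{7}$$
*Under Assumption 4.1(a), apply the update $q(x)\leftarrow q(x)+\psi_\eta(z_q(x,s'))+\eta G(x,s')$ at most $N$ times per pair. With probability at least $1-2|\mathcal X|N^2e^{-\iota}$, the following holds for all $t<t'$ and $D'>0$. If $\|q_t-q^\circ\|\le D'$ and $[t,t')$ contains $\lceil160TD'/\rho\rceil$ disjoint rounds, then $\|q_{t'}-q^\circ\|\le\rho/7$.*

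*Proof.* **Step 1: comparison functions.** Let $c=\rho\omega/16$. By (S1), there is an $h$ with
$$h(x)=c(x)+\mathbb E^x[\Lambda\,Vh(s')].$$
The definitions of $T$ and $\nu$ give $c\le h\le\rho/8$. Let $\phi(y)=u^{-1}(y)=-\beta^{-1}\log(1-\beta y)$. For $|y|\le\rho/8$, we have $\phi'(y)\in[8/9,8/7]$. Fix a sign $\varsigma$ and define
$$f=q^\circ+\phi(\varsigma h),\qquad\ell=q^\circ+\phi(\varsigma(h-c/2)),\qquad v=Vq^\circ+\phi(\varsigma Vh).$$
Then $v(\partial)=0$, and
$$\varsigma(Vf-v)\le0,\qquad\varsigma(f-\ell)\ge4c/9,\qquad\varsigma(\ell-q^\circ)\ge0,\qquad|f-q^\circ|\le\rho/7.\tag{8}$$

**Step 2: drift.** Write $r(x,s')+v(s')-\ell(x)=z_{q^\circ}(x,s')+\Delta$. Since $e^{-\beta\phi(y)}=1-\beta y$,
$$\varsigma u(\Delta)=\frac{Vh(s')-h(x)+c(x)/2}{1-\beta\varsigma(h(x)-c(x)/2)}.$$
The denominator lies in $[7/8,9/8]$. Hence $|u(\Delta)|\le\rho/7$ and $\mathbb E^x[\Lambda\varsigma u(\Delta)]\le-4c(x)/9$.

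The function $\Lambda^\circ=e^{-\beta z_{q^\circ}}$ satisfies $|\Lambda^\circ/\Lambda-1|\le4\theta/T$, so $\Lambda^\circ\le2\Lambda$. The clip is inactive at $r+v-\ell$, because $\eta\Lambda^\circ e^{-\beta\Delta}\le2\eta\kappa\cdot8/7\le1$. By (5),
$$\varsigma\big(\psi_\eta(r+v-\ell)+\eta G\big)=\eta U,\qquad U:=\varsigma\big(Y+\Lambda^\circ u(\Delta)\big).$$
Using (6), (7), $\omega\ge1/T$ and $\rho\omega=16c$, we obtain at each $x$:
$$\mathbb E^xU\le-\tfrac49c+\theta\rho\omega+\tfrac{4\theta\rho}{7T}\le-\tfrac25c,$$
$$\eta\iota\operatorname{Var}^xU\le\eta\iota(2\operatorname{Var}^xY+\kappa\rho^2)\le768\,\theta c^2,$$
$$\eta\iota|U-\mathbb E^xU|\le\eta\iota(|Y-\mathbb E^xY|+\kappa\rho)\le32\,\theta c.$$

**Step 3: concentration.** The successors seen at consecutive visits to $x$ are i.i.d. If there are fewer than $N$ visits, extend this sequence by independent draws. Apply (S2) with a union bound over both signs, all pairs, and at most $N^2$ blocks of consecutive visits. With the stated probability, every block of $k$ visits to $x$ satisfies
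$$\eta\sum U\le-\tfrac25c\,\eta k+c\sqrt{1536\,\theta\eta k}+32\theta c\le\tfrac1{10}c-\tfrac3{10}c\,\eta k.\tag{9}$$
The last step uses $\sqrt{\eta k}\le(1+\eta k)/2$ and $\theta=10^{-5}$. We work on this event from now on.

**Step 4: progress in one round.** For $C\ge0$, let $I(C)$ be the statement $\varsigma(q-\ell)\le C+c/5$. Suppose that it holds at some time. By (8), $\varsigma(q-f)\le C$ at that time.

As long as $\varsigma(q-f)\le C$, we have $\varsigma(Vq-v)\le C$ at every state. Apply Lemma 3.1 with level $\ell(x)+\varsigma C$ and $\bar y=r+v+\varsigma C$. By (9), after $k$ further visits to $x$,
$$\varsigma(q(x)-\ell(x))-C\le c(x)\max\big\{\tfrac3{10}(1-\eta k),\tfrac1{10}\big\}.$$
The right side is less than $4c(x)/9$. By (8) and induction on time, $\varsigma(q-f)\le C$ persists.

After a round, $\eta k\ge1$ for every pair, so $\varsigma(q-\ell)\le C+c/10$. Since $c/10\ge\rho/(160T)$, the statement $I([C-\rho/(160T)]_+)$ then holds.

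By (8), $I(D')$ holds at time $t$. Enlarge the given rounds so that they partition $[t,t')$. Then $I(0)$ holds at $t'$, and (8) gives $\varsigma(q_{t'}-q^\circ)\le\rho/7$ for both signs. ∎

### B.4 Proof of Theorem 4.4

Take $q^\circ=q^\star$ and $G=0$. Then $Y=u(z^\star)$ has mean $0$, variance $\sigma^2\le\nu^2\omega^2$, and absolute value at most $b\le Tb\omega$. The step-size condition therefore gives the hypotheses of Lemma B.1 for every $\rho\in[\varepsilon,1/\beta]$.

Apply the lemma successively with those $\rho_j=2^{-j}\min\{D,1/\beta\}$, $j\ge0$, that are at least $\varepsilon$. There are at most $J$ of them, so the total failure probability is at most $\delta$.

The first application uses $D'=D$ and takes at most $161T(1+\beta D)$ rounds. Each later one uses $D'=\rho_j$ and takes at most $161T$ rounds. After the last one, the error is at most $\rho_j/7<\varepsilon$ at all times up to $N$. ∎

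### B.5 Proof of Theorem 4.5

Throughout, $C_0$ is sufficiently large in terms of $\theta$. The hypotheses give $\iota\kappa T^2/m\le C_0^{-2}$. Let $\varepsilon_m=\nu\sqrt{\iota/m}+Tb\iota/m$. By (6) and $\nu\le T\|\sigma\|$, we have $\beta\varepsilon_m\le2/C_0$. Hence
$$\rho_j:=\max\big\{2^{-j}\min\{D+b,1/\beta\},\ 2\varepsilon_m/\theta\big\}\le1/\beta.$$
We show that the error after epoch $j$ is at most $\rho_j$, counting the initial stage as epoch $0$. Note that $m$ sweeps contain at least $\lfloor\eta m/2\rfloor\ge161T(1+\beta D)$ disjoint rounds.

**Epoch 0.** We have $\rho_0\ge\min\{b,1/\beta\}$, so (6) gives $\sigma\le\sqrt\kappa\rho_0$ and $b\le\kappa\rho_0$. Thus (7) holds with $q^\circ=q^\star$, $G=0$ and $\rho=\rho_0$. Since $D/\rho_0\le1+\beta D$, Lemma B.1 gives the claim.

**Epoch $j\ge1$.** Condition on the past, and suppose that $\|\bar q-q^\star\|\le\rho:=\rho_{j-1}$. By (5),
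$$\zeta:=u(z_{\bar q})-u(z^\star)=\Lambda\,u(z_{\bar q}-z^\star),\qquad|\zeta|\le7\rho\Lambda.\tag{10}$$
The bound uses $|z_{\bar q}-z^\star|\le2\rho\le2/\beta$ and $e^2-1<7$.

Take $q^\circ=q^\star$ and $G=\bar u-u(z_{\bar q})$. Then $Y=\bar u-\zeta$. Given $\bar u$, we have $\operatorname{Var}^xY\le49\kappa\rho^2$ and $|Y-\mathbb E^xY|\le14\kappa\rho$. These give the last two conditions in (7).

The mean is $\mathbb E^xY=\bar u(x)-\mathbb E^xu(z_{\bar q})$. By (S2), except with probability $2|\mathcal X|e^{-\iota}$, every $x$ satisfies
$$|\mathbb E^xY|\le(\sigma+7\rho\sqrt\kappa)\sqrt{\frac{2\iota}m}+(b+14\kappa\rho)\frac\iota m\le\sqrt2\,\varepsilon_m\omega+\frac{24\rho}{C_0T}\le\theta\rho\omega.$$
The updates use fresh samples, so Lemma B.1 applies conditionally, with $N=m$ and $D'=\rho$. The new error is at most $\rho/7\le\rho_j$.

Each epoch fails with probability at most $4|\mathcal X|m^2e^{-\iota}=\delta/(J+1)$. A union bound completes the proof. ∎

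### B.6 Proof of Proposition 4.6

We have $|z^\star|\le2H$ and $|u(z)|\le|z|\max\{1,e^{-\beta z}\}$, so $b\le2\kappa H$.

By the Cauchy–Schwarz inequality, it remains to show that $\mathbb E_\star^{\pi,x}\sum_{t<\tau}\sigma(x_t)^2\le C_1\kappa H^2$ for all $\pi$ and $x$. We use a total-variance argument, as in [18], under the tilted kernel. Put
$$k(x)=-\mathbb E_\star^xz^\star=\beta^{-1}\mathbb E^x[\Lambda\log\Lambda]\ge0,\qquad A=\sum_{t<\tau}\big(k(x_t)+Vq^\star(s_t)-q^\star(x_t)\big).$$
The summands of $A$ are nonnegative. Telescoping gives
$$\sum_{t<\tau}\big(z^\star(x_t,s_{t+1})+k(x_t)\big)=R-Vq^\star(s_0)+A.\tag{11}$$
Under $p^\star$, the left side is a stopped martingale with bounded increments, and $\tau$ has geometric tails. Hence $\mathbb E_\star A\le\|q^\star\|+T=H$ from every starting pair. Expanding the squares and using the Markov property gives $\mathbb E_\star A^2\le2H^2$ and $\mathbb E_\star\tau^2\le2T^2$. Taking second moments in (11) then yields
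$$\mathbb E_\star\sum_{t<\tau}\operatorname{Var}_\star^{x_t}z^\star\le3(2T^2+\|q^\star\|^2+2H^2)\le12H^2.$$

Suppose that $\beta H\le1$. Then $\beta|z^\star|\le2$, so $\sigma^2\le e^4\operatorname{Var}^xz^\star\le e^6\operatorname{Var}^x_\star z^\star$. The required bound follows.

Suppose that $\beta H>1$. The inequality $(y-1)^2\le2\kappa(y\log y-y+1)$ holds on $[0,\kappa]$, and it gives $\sigma^2\le2\kappa k/\beta\le2\kappa Hk$. Since $\mathbb E_\star\sum_tk(x_t)\le\mathbb E_\star A\le H$, the bound follows again. ∎

### B.7 Proof of Theorem 4.7

**The limit law.** Here constants may depend on the MDP, $\beta$ and $q_0$. We take $\iota$ to be a sufficiently large multiple of $\log n$. All estimates hold with probability $1-o(1)$.

Theorem 4.5, applied to the first $J-1$ epochs, shows that the last reference table satisfies $\|\bar q-q^\star\|=\widetilde O(n^{-0.45})$. Let $\xi(x)$ be the average of $u(z^\star(x,s'))$ over the batch of $n$ sweeps. Then $\sqrt n\,\xi\Rightarrow Z$. By (10) and (S2),
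$$\bar u(x)-\mathbb E^xu(z_{\bar q})=\xi(x)+\widetilde O(n^{-0.95}).\tag{12}$$

Let $V^\star$ denote maximization over the actions that are greedy for $q^\star$. By (S1), the equation $d(x)=\xi(x)+\mathbb E^x[\Lambda V^\star d(s')]$ has the solution
$$d=\max_{\pi\in\Pi^\star}(I-P_\pi^\star)^{-1}\xi,\qquad\|d\|\le T\|\xi\|=\widetilde O(n^{-1/2}).$$
Put $q^\circ=q^\star+d$. For large $n$, the quantity $2\|d\|$ is smaller than every positive action gap, so $Vq^\circ=Vq^\star+V^\star d$. By (5),
$$\mathbb E^xu(z_{q^\circ})=\mathbb E^x\big[\Lambda\,u(V^\star d(s')-d(x))\big]=-\xi(x)+O(\|d\|^2).\tag{13}$$

Condition on all samples before the last $m$ sweeps, and take $G=\bar u-u(z_{\bar q})$. By (12) and (13), $\mathbb E^xY=\widetilde O(n^{-0.95})$. Also, $|Y-\mathbb E^xY|=O(\|q^\circ-\bar q\|)=\widetilde O(n^{-0.45})$.

Since $\eta=n^{-1/2}$, the hypotheses of Lemma B.1 hold with $\rho=n^{-0.6}$ for large $n$. The lemma requires $\widetilde O(n^{0.15})$ rounds, and $\Omega(n^{0.4})$ are available. Therefore
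$$\|q-q^\star-d\|\le n^{-0.6}.$$
The map $\xi\mapsto d$ is continuous and positively homogeneous, which gives the limit law.

**The lower bound.** Let $\Pi^\star=\{\pi\}$, and consider the equations
$$\sum_{s'}p'(x,s')\,u\big(r(x,s')+V^\pi q(s')-q(x)\big)=0,\qquad x\in\mathcal X.$$
At $(q^\star,p)$, their Jacobian in $q$ is the invertible matrix $P^\star_\pi-I$. The implicit function theorem gives a smooth solution $q(p')$ for $p'$ near $p$. The policy $\pi$ remains greedy for it, so $q(p')=q^\star(p')$ by Lemma A.1(d). Its derivative in a direction $\dot p$ is
$$(I-P_\pi^\star)^{-1}\Big(\sum_{s'}\dot p(x,s')\,u(z^\star(x,s'))\Big)_{x\in\mathcal X}.$$

One sweep is a product of multinomial observations with fixed supports. In free probability coordinates, this model is differentiable in quadratic mean. Its inverse Fisher information is the covariance matrix of the corresponding successor indicators. Hence $\dot\Psi\mathcal I^{-1}\dot\Psi^\top=\Gamma$, and (S4) proves the claim. ∎

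### B.8 Proof of Theorem 4.8

We work on the event $\Omega_0$ from Section B.1.

**Step 1: each table converges.** Theorem 4.2 covers every finite risk level. For $\beta=\infty$, every successor $s'$ of $x$ satisfies
$$q^\star_\infty(x)\le r(x,s')+Vq_\infty^\star(s').$$
By induction, the table $q_\infty$ stays above $q^\star_\infty$. It decreases to a limit $f$. Every possible transition recurs, so $f(x)\le r(x,s')+Vf(s')$ for all successors.

Let $\pi$ be greedy for $f$. Chaining this inequality along a terminating path gives $f(x)\le R$ almost surely under $\pi$. Thus $f=q^\pi_\infty=q^\star_\infty$. In particular, greedy policies are also optimal at $\beta=\infty$.

**Step 2: moving risk levels.** By construction, $\hat q_\beta$ is nonincreasing in $\beta$ on the current grid. Since $q^\star_\beta$ is also nonincreasing, induction on $k$ gives $\hat q_{\beta_k}\to q^\star_{\beta_k}$ for each $k$.

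Suppose that current grid points $\beta^{(i)}$ converge to $\beta\in(0,\infty]$ along a subsequence. Sandwich them between fixed grid points close to $\beta$, using $\infty$ as the upper point when $\beta=\infty$. Monotonicity and Lemma 2.1 show that, along the subsequence,
$$\hat q_{\beta^{(i)}}\to q^\star_\beta,\qquad F_i(\beta^{(i)})\to F(\beta):=\operatorname{ERM}^\mu_\beta[Vq_\beta^\star(s_0)]+\beta^{-1}\log\alpha.\tag{14}$$
The second limit uses the joint continuity of $(\beta,v)\mapsto\operatorname{ERM}^\mu_\beta[v(s_0)]$ on $(0,\infty]\times[-\infty,\infty)^{\mathcal S}$.

**Step 3: optimality.** By Lemma A.1(d), $\mathrm{OPT}=\sup_{0<\beta<\infty}F(\beta)$. By Lemma 2.1, $\mathrm{OPT}$ is finite and $F$ is continuous on $(0,\infty]$. Hence $\sup_kF(\beta_k)=\mathrm{OPT}$.

Now let $\beta^{(i)}$ be the level selected at step $i$. Each $\beta_k$ is eventually available, so $\liminf_iF_i(\beta^{(i)})\ge\mathrm{OPT}$. Moreover, $F_i(\beta)\le\|\hat q_0\|+\beta^{-1}\log\alpha$, and $\hat q_0$ converges to a finite limit. Thus $\beta^{(i)}$ stays bounded away from $0$.

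Every subsequence has a further subsequence along which $\pi_i$ equals a fixed $\pi$ and $\beta^{(i)}$ converges to some $\beta\in(0,\infty]$. By (14), $\pi$ is greedy for $q^\star_\beta$, and so it is ERM-optimal at $\beta$. Therefore
$$\mathrm{OPT}\ge\operatorname{EVaR}_\alpha^{\pi,\mu}[R]\ge F(\beta)=\lim F_i(\beta^{(i)})\ge\mathrm{OPT}.$$
For $\beta=\infty$, the second inequality is $\operatorname{EVaR}_\alpha\ge\operatorname{ess\,inf}$. It follows that no suboptimal policy is output infinitely often, and that the selected values converge to $\mathrm{OPT}$. ∎
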